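# Nearly Proportional Participatory Budgeting with Substitute Projects: A Deterministic Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting (PB), the value of a project often depends on which other projects are funded. Fairstein, Meir and Gal model this with a partition of the projects, shared by all voters, into interaction sets. Their main theorem states that, under substitute interactions, a polynomial-time variant of Equal Shares satisfies extended justified representation with interactions (EJRI) up to one project.

We show that this statement is false, and that no polynomial-time rule has the property unless P = NP. We then show that one can come arbitrarily close to full EJRI. For every fixed $\rho<1$, a deterministic polynomial-time rule gives some member of each cohesive group a $\rho$ fraction of the group's entitlement, with no extra project and no extra budget. The rule handles substitute sets of any size together with arbitrary monotone interactions in sets of logarithmic size. Unless P = NP, neither this size restriction nor the shared partition can be dropped.

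## 1 Introduction

Participatory budgeting lets residents decide by vote which public projects to fund. A central requirement is proportionality: a group that agrees on some projects, and could pay for them from its share of the budget, should receive comparable utility. With additive utilities, the Method of Equal Shares (ES) runs in polynomial time and satisfies extended justified representation (EJR) up to one project [1].

Utilities are often not additive. Suppose that each of several services can be provided by a central facility, which suits two districts, or by a cheap local facility, which suits only one. A district that has its local facility has no reason to pay for the central one, so the other district must pay for it alone. If the roles alternate between services, both districts end up worse off than if they had bought all the central facilities together.

Fairstein, Meir and Gal [2] extended EJR to interacting projects, calling the axiom EJRI. They proposed Interaction Equal Shares (IES), and their main theorem (Proposition 1 of [2]) states that IES satisfies EJRI up to one project (EJRI-1) under substitutes. They also asked about general interactions and about partitions that differ between voters. The two districts turn out to be a counterexample to the theorem. It therefore cannot be strengthened literally, and we determine what can replace it.

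**Our contribution.**

- We give a deterministic approximation scheme for EJRI under substitutes (Theorem 1). For any fixed $\rho<1$ it achieves a $\rho$ fraction of the full entitlement in polynomial time, for arbitrary costs and without the "up to one project" relaxation.
- The same guarantee holds for arbitrary monotone interactions, in time exponential only in the size of the largest non-substitute set.
- We refute the guarantee stated for IES (Example 1), and prove that computing an EJRI-1 outcome is NP-hard (Theorem 2). This holds with unit costs, substitute sets of constant size, and any constant factor of overspending. Unless P = NP, the multiplicative loss in Theorem 1 cannot be traded for a constant number of projects.
- We show that, unless P = NP, there is no approximation scheme for large complementary sets or for personal partitions (Propositions 7 and 8).

### 1.1 Related Work

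**Proportionality with additive utilities.** Peters et al. [1] introduced fully justified representation (FJR) and the exponential-time Greedy Cohesive Rule (GCR), which satisfies it. Neoh and Teh [3] achieve FJR up to one project in polynomial time. Exact FJR [4] and exact EJR [5] are strongly NP-hard to achieve. Becker et al. [6] prove that the core is nonempty in approval-based committee elections. Theorem 2 shows that the efficient "up to one" guarantees of [1, 3] do not extend to substitutes.

**Interacting projects.** The partition model is due to Jain et al. [7], who studied welfare maximization. GCR shows that EJRI outcomes always exist [1, 2]. For submodular utilities, Munagala et al. [8] compute a constant-factor approximate core, up to an additional project. For divisible goods with monotone concave utilities, Pyne and Verma [9] obtain the factor $e/(e-1)$. These results concern a stronger axiom, but their factors do not tend to one.

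**Techniques from outside PB.** Our outer loop is that of GCR. Inside it we use the standard enumeration and rounding steps of knapsack schemes, greedy submodular covering [10], Csiszár's inequality for maximum-entropy distributions [11], and pairwise independent hashing [12]. Passing to the projects shared by a sample of voters resembles dependent random choice [13]. The alternative between covering voters and reducing an entropy potential resembles the "learn or cover" method of Gupta et al. [14].

## 2 Preliminaries

An instance $I$ has a set $V$ of $n$ voters, a set $P$ of $m$ projects with positive costs, a budget $L$, and a partition $\mathcal Z$ of $P$ into *interaction sets*. Voter $i$ approves $v_i\subseteq P$. For each $Z\in\mathcal Z$ she has a non-decreasing function $f_{iZ}$ on $\{0,\dots,|Z|\}$ with $f_{iZ}(0)=0$. All numbers are rational, and $|I|$ is the input length. An outcome is a set $W\subseteq P$ with $cost(W)\le L$.

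**Utilities.** The utility and marginal utility of voter $i$ are
$$u_i(W)=\sum_{Z\in\mathcal Z}f_{iZ}(|Z\cap v_i\cap W|),\qquad u_i(p|B)=u_i(B\cup\{p\})-u_i(B).$$
Write $\Delta_{iZ}(j)=f_{iZ}(j)-f_{iZ}(j-1)$. We call $Z$ a *substitute set* if $\Delta_{iZ}$ is non-increasing for every voter. Let $z$ be the size of the largest non-substitute set, with $z=0$ if there is none. Additive utilities are the case where all sets are singletons.

## 3 Aggregation Algorithms

**Interaction Equal Shares [2].** Each voter starts with funds $b_i=L/n$. Given the funded set $W$, IES selects the project $p$ with the smallest $q$ such that $\sum_i\min\{b_i,\,q\cdot u_i(p|W)\}\ge cost(p)$. Each voter pays her term of this sum. IES stops when no project is affordable.

**Approximate Greedy Cohesive rule (AGC).** Our rule keeps a set $U$ of active voters, initially $V$. While $U\ne\varnothing$, it does the following.

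1. Compute the list of project sets described in Section 4.2. The list includes $\varnothing$. Sets costing more than $|U|L/n$ are discarded.
2. Give each listed set $X$ a *score*: the largest $b$ such that at least $\max\{1,\,n\cdot cost(X)/L\}$ active voters have $u_i(X)\ge b$.
3. Fund a set $X$ of highest score $b$, and deactivate the active voters with $u_i(X)\ge b$.

Each funded set is paid for by the shares of the voters it deactivates. Hence AGC respects the budget and ends within $n$ iterations.

The following example formalizes the two districts.

**Example 1.** There are two voters, $L=50$, and ten sets $Z_j=\{p_j,p'_j\}$, all with $f_{iZ_j}(k)=\min\{k,1\}$. Project $p_j$ costs 5 and is approved by both voters. Project $p'_j$ costs 2. It is approved only by voter 1 if $j\le5$, and only by voter 2 otherwise.

Initially $q=2$ for each $p'_j$ and $q=2.5$ for each $p_j$. So IES funds every $p'_j$, leaving each voter with 15. Each $p_j$ is now useful to just one voter, and each voter buys three of them. The budget is exhausted and both utilities are 8, however ties are broken. The set $T=\{p_1,\dots,p_{10}\}$ also costs 50 and gives both voters utility 10.

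## 4 Proportionality

We first recall the axioms and explain why IES fails them. We then prove the guarantee of AGC.

### 4.1 Proportionality with Interactions

**Definition 1 ([2]).** Let $T\subseteq P$ and $\alpha:2^P\to\mathbb R_{\ge0}$, normalized so that $\alpha(\varnothing)=0$. A nonempty group $S$ is *$(\alpha,T)$-cohesive* if $|S|/n\ge cost(T)/L$ and
$$\alpha(B\cup\{p\})-\alpha(B)=\min_{i\in S}u_i(p|B)\quad\text{for all }p\in T,\ B\subseteq P\setminus\{p\}.$$

**Definition 2.** An outcome $W$ satisfies *$\rho$-EJRI* if every $(\alpha,T)$-cohesive group has a member $i$ with $u_i(W)\ge\rho\,\alpha(T)$. EJRI is the case $\rho=1$. The outcome satisfies *EJRI-1* [2] if every such group has a member with $u_i(W)\ge\alpha(T)$, or with $u_i(W\cup\{p\})>\alpha(T)$ for some $p\in T$.

When every member of $S$ approves all of $T$, define
$$val(S,T)=\sum_{Z}\sum_{j=1}^{|T\cap Z|}\min_{i\in S}\Delta_{iZ}(j).$$

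**Proposition 1.** (a) If $S$ approves $T$ unanimously and $|S|/n\ge cost(T)/L$, then $S$ is $(\alpha,T)$-cohesive for some $\alpha$ with $\alpha(T)=val(S,T)$.

(b) If $S$ is $(\alpha,T)$-cohesive, then $\alpha(T)=val(S,T\cap\bigcap_{i\in S}v_i)$.

*Proof.* For (a), take
$$\alpha(B)=\sum_Z\sum_{j=1}^{|B\cap T\cap Z|}\min_{i\in S}\Delta_{iZ}\big(|v_i\cap Z\cap(B\setminus T)|+j\big).$$
For (b), add the projects of $T$ one at a time, starting with those approved unanimously. Each of the others has minimum marginal utility zero. ∎

In Example 1 the two voters are thus cohesive with $\alpha(T)=10$. Adding a project, or even an entire interaction set, raises a utility to at most 9. **So IES violates EJRI-1 under substitutes.** The argument in [2] computes a project's price per unit of utility from the marginal utility of a single voter $i^*$. That price also depends on the other members, whose marginal utilities can fall because of projects that $i^*$ does not approve.

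### 4.2 Proportionality of AGC

**Theorem 1.** For every fixed $\rho<1$, AGC can be implemented deterministically in time $(2^z|I|)^{O_\rho(1)}$ so that its outcome satisfies $\rho$-EJRI. In particular, it runs in polynomial time under substitutes, and whenever $z=O(\log|I|)$.

Fix $\varepsilon$ such that $1/\varepsilon\ge6$ is an integer and $1-5\varepsilon\ge\rho$. Rescale costs so that $L=n$. In this section, "polynomial" means $(2^z|I|)^{O_\varepsilon(1)}$.

The rule does not need to find a cohesive group. Whenever one exists, it needs only *some* group that can afford almost the same utility for all its members. We first discretize this task. We then solve it with a small error in the number of voters, and finally remove the error.

#### Goods, claims and plans

A *good* is either one project of a substitute set or a nonempty subset of a non-substitute set. For a set $X$ of goods, let
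$$\bar u_i(X)=\sum_{Z\text{ substitute}}u_i\Big(Z\cap\bigcup X\Big)+\sum_{\text{other }Z}\ \max_{g\in X,\ g\subseteq Z}u_i(g),$$
where an empty maximum is zero. This function is monotone and submodular, and $\bar u_i(X)\le u_i(\bigcup X)$.

A *guess* consists of:

- a unit $\eta=\varepsilon w_0/m$, where $w_0>0$ is one of the numbers $f_{iZ}(j)$ or $\Delta_{iZ}(j)$;
- a target $\beta\in\{\eta,2\eta,\dots,(m^2/\varepsilon)\eta\}$;
- a set $F$ of at most $1/\varepsilon$ goods;
- a bound $C=k\varepsilon^2cost(g)$, for a good $g$ and an integer $1\le k\le m/\varepsilon^2$.

There are polynomially many guesses. Given a guess, the *price* $c(g)$ is zero for $g\in F$ and $cost(g)$ otherwise. Prices add over sets of goods.

A *claim* $t=(g_t,j_t,a_t)$ has a good, a rank, and a level $a_t\in\{\eta,2\eta,\dots,(m/\varepsilon)\eta\}$. In a substitute set $Z$, the rank lies in $\{1,\dots,|Z|\}$, and voter $i$ *accepts* $t$ if she approves $g_t$ and $\Delta_{iZ}(j_t)\ge a_t$. In any other set, the rank is 1, and $i$ accepts $t$ if $u_i(g_t)\ge a_t$. Otherwise she *rejects* $t$. Let $N$ be the number of claims.

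A *plan* is a set of claims whose levels sum to $\beta$, subject to two conditions. In each substitute set, its claims use distinct projects, ranked $1,2,\dots$ in index order. In each other set, it has at most one claim. A voter accepts a plan if she accepts all its claims. We also regard a set of claims as the set of its goods.

In a substitute set, the first $k$ marginals sum to at least any $k$ distinct marginals. Hence every subset $Y$ of a plan satisfies
$$\bar u_i(Y)\ge\sum_{t\in Y:\ i\text{ accepts }t}a_t.\tag{1}$$
We say that $X$ *serves* the voters in $Serv(X)=\{i\in U:\bar u_i(X)\ge(1-2\varepsilon)\beta\}$.

**Proposition 2.** Suppose $S$ approves $T$ unanimously, $cost(T)\le|S|$ and $val(S,T)>0$. Then for some guess with $\beta\ge(1-3\varepsilon)val(S,T)$, all of $S$ accept a plan $\Pi^*$ such that either

- (i) all goods of $\Pi^*$ lie in $F$, and $cost(\bigcup F)\le|S|$; or
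- (ii) $c(\Pi^*)\le C$ and $cost(\bigcup F)+(1+\varepsilon)C<|S|$.

*Proof.* Split $T$ into weighted goods. In a substitute set $Z$, the $j$-th project of $T\cap Z$ has weight $\min_{i\in S}\Delta_{iZ}(j)$. In another set, the good $T\cap Z$ has weight $\min_{i\in S}u_i(T\cap Z)$. Discard goods of weight zero. The total weight $w$ is at least $val(S,T)$. Let $w_0$ be the largest weight.

Let $F$ contain the goods of weight above $\varepsilon w$, and let $C_0$ be the cost of the rest. Divide the rest into batches, closing a batch once its weight reaches $\varepsilon w$. There are at most $1/\varepsilon$ batches, each of weight at most $2\varepsilon w$. Delete the costliest batch, if there is one.

Round all remaining weights down to multiples of $\eta$ and discard zeros. This loses at most $m\eta\le\varepsilon w$. Renumber the ranks, which can only lower them. We obtain a plan $\Pi^*$ accepted by $S$, with total level $\beta\ge(1-3\varepsilon)w$ and $c(\Pi^*)\le(1-\varepsilon)C_0$.

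If $c(\Pi^*)=0$, then (i) holds. Otherwise, let $g$ be its highest-priced good, and obtain $C$ by rounding $c(\Pi^*)$ up to a multiple of $\varepsilon^2cost(g)$. Then
$$(1+\varepsilon)C\le(1+\varepsilon)(1+\varepsilon^2)(1-\varepsilon)C_0<C_0\le|S|-cost\Big(\bigcup F\Big).\qquad∎$$

Plans correspond to the source–sink paths of an acyclic graph of polynomial size. A path scans the interaction sets in order, handling substitute sets one project at a time. A node records the position, the number of claims used in the current set, and the total level so far. An arc either skips the position or adds a claim. Forbidding claims amounts to deleting arcs.

Let $rej_i(\Pi)$ be the total level of the claims in $\Pi$ that $i$ rejects, divided by $\beta$.

**Proposition 3.** Given $G\subseteq U$, $\kappa\ge1$ and a set $J$ of claims containing a plan, we can find in polynomial time a plan $\Pi\subseteq J$ such that, for all plans $\Pi'\subseteq J$,
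$$\kappa c(\Pi)+|G\setminus Serv(\Pi)|\le\kappa c(\Pi')+\frac1{2\varepsilon}\sum_{i\in G}rej_i(\Pi').$$

*Proof.* The right side is additive over claims, so a shortest path minimizes it. Let $\Pi$ be a minimizer. By (1), each unserved voter has $rej_i(\Pi)>2\varepsilon$. ∎

#### Serving almost enough voters

The next proposition is a general search principle. We will apply it to a function that measures how much freedom is left among the plans accepted by a set of voters.

**Proposition 4.** Fix $\theta\in(0,1)$. We are given $U'\subseteq V$, an integer $1\le\sigma\le n$, a number $M\ge2$, and evaluation access to $\Psi:2^{U'}\to\{0\}\cup[1,M]$. Suppose that $\Psi$ is positive on all subsets of an unknown set $S'\subseteq U'$ of size $\sigma$. Then $(nM)^{O_\theta(1)}$ deterministic steps suffice to find $Q\subseteq U'$ with $\Psi(Q)>0$ and
$$\sum_{i\in U'}\Psi(Q\cup\{i\})\ge(1-\theta)\,\sigma\,\Psi(Q).\tag{2}$$
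If no such $S'$ exists, the procedure still halts within this bound, possibly reporting failure.

*Proof.* Make $k$ copies of each voter, for a large constant $k$. Give the copies distinct numbers modulo a prime $q\in(kn,2kn]$. For $(b,b')\in\mathbb Z_q^2$, let $G_{b,b'}$ contain the copies $x$ with $(bx+b'\bmod q)<\lceil q/\sigma\rceil$. Let $Y_{b,b'}$ count the copies of members of $S'$ in it.

For uniform $(b,b')$, the inclusion events are pairwise independent. So $Y$ has mean $\lambda=k\sigma\lceil q/\sigma\rceil/q\in[k,k+1]$ and variance at most $\lambda$. Put $R=1+(1-\theta)\lambda$. By Chebyshev's inequality,
$$\mathbb E\ln(1+Y)\ge\Big(1-\frac4{\theta^2\lambda}\Big)\ln\big(1+(1-\theta/2)\lambda\big)\ge\ln R+\frac\theta4.\tag{3}$$
The last step holds for large $k$, because the middle expression minus $\ln R$ tends to $\ln\frac{1-\theta/2}{1-\theta}>\theta/2$.

If $\Psi(\varnothing)=0$, report failure. Otherwise keep a list for each $(b,b')$, allowing repetitions and initially containing only $\varnothing$. Let $\Phi$ be the sum of $\Psi$ over all entries of all lists. Stop as soon as an entry satisfies (2).

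A round with shift $\tau\in\mathbb Z_q$ works as follows. For each current entry $Q$ of list $(b,b')$ and each copy in $G_{b,b'+\tau}$, say of voter $i$, append $Q\cup\{i\}$ to that list if its value is positive. In each round we use the shift that minimizes the new $\Phi$.

A given copy lies in $G_{b,b'+\tau}$ for a $\lambda/(k\sigma)$ fraction of the shifts. Since no entry satisfies (2), the new $\Phi$ is at most $R\Phi$ on average over shifts. After $h$ rounds, the number of entries is therefore at most $\Phi\le q^2MR^h$.

On the other hand, after shifts $\tau_1,\dots,\tau_h$, list $(b,b')$ has at least $\prod_{l}(1+Y_{b,b'+\tau_l})$ entries that are subsets of $S'$. Each shift permutes the pairs $(b,b')$. By (3) and the AM–GM inequality, there are at least $q^2R^he^{\theta h/4}$ entries in total.

Thus at most $(4/\theta)\ln M$ rounds can be completed, and we report failure if this number is exceeded. Since $R\le k+2$, the lists have size $(nM)^{O_\theta(1)}$. ∎

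**Proposition 5.** Fix $\delta\in(0,1)$. Given $U'\subseteq U$, $\kappa\in\{1,2\}$ and a set $J$ of claims containing a plan of price at most $C$, we can compute in polynomial time a set $X$ of goods with the following properties. It includes the goods of a plan in $J$. Moreover, whenever $\sigma\ge0$ voters of $U'$ all accept one plan in $J$ of price at most $C$,
$$|Serv(X)\cap U'|-\kappa c(X)\ge\sigma-\kappa C-\delta(\sigma+C).\tag{4}$$

*Proof.* We generate candidates for every $\sigma\le n$ and return the one that maximizes the left side of (4). The cheapest plan $\Pi_0\subseteq J$ is a candidate, and it settles $\sigma=0$. Now fix $\sigma\ge1$ for which the hypothesis holds.

Set $\theta=\delta\varepsilon/4$, $\Lambda_j=2^{(j+3)/\varepsilon}$ and $K_j=8\Lambda_j/\varepsilon$. Choose a constant positive integer $\omega$ such that
$$K_1(1-\theta)^\omega+\sum_{j\ge2}K_j2^{-(j-1)\omega}\le\theta,\tag{5}$$
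and put $\gamma=\theta/(2\omega)$.

*The potential.* For $Q\subseteq U'$, consider the random plans in $J$ that are always accepted by all of $Q$ and have expected price at most $C$. If such a plan contains claim $t$ with probability $x_t$, then $\mu_t=a_tx_t/\beta$ is a probability distribution on claims. Let $\mathcal P(Q)$ be the set of these distributions. When it is nonempty, let $H^*(Q)\in[0,\ln N]$ be the maximum of the entropy $H$ over it.

The set $\mathcal P(Q)$ is a linear image of a flow polytope with one extra constraint. Replacing $-x\ln x$ by a fine piecewise-linear concave approximation gives a linear program of polynomial size. From it we compute a rational $D(Q)$ with
$$e^{H^*(Q)}\le D(Q)\le(1+\gamma)e^{H^*(Q)}.$$
Put $D(Q)=0$ if $\mathcal P(Q)$ is empty.

Apply Proposition 4 to $\Psi=D^\omega$ and $M=(2N)^\omega$. It returns $Q$ such that the ratios $r_i=D(Q\cup\{i\})/D(Q)$ satisfy
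$$\sum_{i\in U'}r_i^\omega\ge(1-\theta)\sigma.\tag{6}$$
Each nonzero ratio lies in $[1/(2N),1+\gamma]$. In particular, $r_i^\omega\le1+\theta$.

For the analysis, let $\mu$ maximize entropy in $\mathcal P(Q)$, with inclusion probabilities $x_t$. When $r_i>0$, let $\nu^i$ maximize entropy in $\mathcal P(Q\cup\{i\})\subseteq\mathcal P(Q)$. For $0<s<1$, the mixture $\mu_s=(1-s)\mu+s\nu^i$ satisfies
$$H(\mu)\ge H(\mu_s)\ge(1-s)H(\mu)+s\big(H(\nu^i)+KL(\nu^i\|\mu_s)\big),$$
where $KL$ is relative entropy. Rearranging and letting $s\to0$ gives the inequality of [11]:
$$KL(\nu^i\|\mu)\le H(\mu)-H(\nu^i)\le\ln\frac{1+\gamma}{r_i}.\tag{7}$$
Let $U_j=\{i\in U':r_i\ge2^{-j}\}$ for $1\le j\le\lceil\log_2 2N\rceil$. There are two cases.

*Case 1: $|U_j|\ge K_j(\sigma+C)$ for some $j$.* For $i\in U_j$, let $O_i=\{t:\nu^i_t>\Lambda_j\mu_t\}$. Since $y\ln(y/y')\ge y-y'$, the claims outside $O_i$ contribute at least $-1$ to the relative entropy. So (7) gives $\nu^i(O_i)\ln\Lambda_j-1\le(j+1)\ln2$, and hence $\nu^i(O_i)\le\varepsilon$.

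Let $\varphi_i=\min\{\bar u_i,\beta\}$ and $\varphi=\sum_{i\in U_j}\varphi_i$. Start with $X=\varnothing$. While fewer than half of $U_j$ are served, add the good with the smallest ratio $c(g)/\varphi(g|X)$ among those with positive gain $\varphi(g|X)$.

Consider an unserved $i\in U_j$ and a random plan $\Pi$ realizing $\nu^i$. Submodularity and (1) give
$$\sum_{t\in\Pi\setminus O_i}\varphi_i(g_t|X)\ge\sum_{t\in\Pi\setminus O_i}a_t-(1-2\varepsilon)\beta.$$
The right side has expectation at least $\varepsilon\beta$, and $\Pr[t\in\Pi]\le\Lambda_jx_t$ for $t\notin O_i$. Summing over the unserved voters yields
$$\sum_tx_t\,\varphi(g_t|X)\ge\frac{\varepsilon\beta|U_j|}{2\Lambda_j},\qquad\text{while}\qquad\sum_tx_t\,c(g_t)\le C.$$
So each step finds a good with ratio at most $2\Lambda_jC/(\varepsilon\beta|U_j|)$. The total gain is at most $\beta|U_j|$, so the final price is at most $2\Lambda_jC/\varepsilon$. After we add $\Pi_0$, the left side of (4) is at least
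$$|U_j|/2-4\Lambda_jC/\varepsilon-\kappa C\ge\sigma-\kappa C.$$

*Case 2: $|U_j|<K_j(\sigma+C)$ for all $j$.* Let $G=\{i\in U':r_i\ge1-\theta\}$. By (5), the voters outside $G$ contribute at most $\theta(\sigma+C)$ to (6). Thus $(1+\theta)|G|\ge(1-\theta)\sigma-\theta(\sigma+C)$, which implies $|G|\ge\sigma-3\theta(\sigma+C)$.

For $i\in G$, let $h_i$ be the $\mu$-probability of the claims she accepts. Since $\nu^i$ is supported on these claims, Jensen's inequality gives $KL(\nu^i\|\mu)\ge\ln(1/h_i)$. By (7), $h_i\ge r_i/(1+\gamma)\ge1-2\theta$. A random plan realizing $\mu$ therefore has $\mathbb E\,rej_i\le2\theta$.

Apply Proposition 3 and average its bound over this random plan. For the plan it returns, the left side of (4) is at least
$$(1-\theta/\varepsilon)|G|-\kappa C\ge\sigma-\kappa C-(3\theta+\theta/\varepsilon)(\sigma+C).$$
Finally, $3\theta+\theta/\varepsilon\le\delta$. ∎

#### Meeting the budget exactly

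The error $\delta\sigma$ in (4) is still too large. The goods of $F$ may consume almost all of the group's money, and Proposition 2 leaves a slack of only $\varepsilon C$. The next proposition makes the error proportional to $C$.

**Proposition 6.** For each guess we can compute in polynomial time a list of sets of goods with the following property. If all members of some $S\subseteq U$ accept a plan $\Pi^*$ with $c(\Pi^*)\le C$, then some listed $X$ satisfies
$$|Serv(X)|-c(X)\ge|S|-(1+\varepsilon)C.\tag{8}$$

*Proof.* If no plan has price at most $C$, return the empty list. Otherwise run the following two stages. The group $S$ is used only in the analysis.

*Stage 1: locating the group.* Let $\delta=\varepsilon/3$, allow all claims, and start with $G=\varnothing$. Repeat these steps $\lceil\log_2n\rceil+1$ times.

1. Obtain $X_0$ from Proposition 3 for $G$, with $\kappa=1/\delta$. Put $G_0=Serv(X_0)$.
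2. Obtain $X_1$ from Proposition 5 for $U\setminus G_0$, with $\kappa=2$. Put $G_1=G_0\cup Serv(X_1)$.
3. Obtain $X_2$ from Proposition 5 for $U\setminus G_1$, with $\kappa=2$.
4. List $X=X_0\cup X_1\cup X_2$, and replace $G$ by $G_1$.

Assume that none of these listed sets satisfies (8). In one repetition, write
$$d=|G\triangle S|,\quad c_l=c(X_l),\quad\sigma_l=|S\setminus G_l|,\quad y=|G_1\setminus S|,\quad\xi=\delta\sigma_0+3C.$$

Comparing $X_0$ with $\Pi^*$ gives $c_0/\delta+|G\setminus G_0|\le C/\delta+|G\setminus S|/(2\varepsilon)$. Since $\sigma_0\le|S\setminus G|+|G\setminus G_0|$, we get
$$c_0+\delta\sigma_0\le C+d/6.\tag{9}$$
Step 2 gives $|G_1|\ge|G_0|+\sigma_0+2c_1-\xi\ge|S|+2c_1-\xi$. As $|G_1|=|S|-\sigma_1+y$, this says
$$y\ge\sigma_1+2c_1-\xi.\tag{10}$$
Step 3 and $\sigma_1\le\sigma_0$ give
$$|Serv(X)|-c(X)\ge|G_1|+\sigma_1-\xi-c_0-c_1=|S|+y-\xi-c_0-c_1.$$
The left side is below $|S|$ by assumption, so $y<c_0+c_1+\xi$. With (10), this implies $\sigma_1+c_1<c_0+2\xi$. Adding the last two inequalities and using (9),
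$$|G_1\triangle S|=\sigma_1+y<2c_0+3\xi\le3(c_0+\delta\sigma_0)+9C\le12C+d/2.$$
After the last repetition, $|G\triangle S|\le24C+1/2$. Since this quantity is an integer, it is at most $48C$.

*Stage 2: trimming.* For every set of at most $48/\varepsilon^2$ claims, let $G'$ contain the members of $G$ who accept all of them. Let $J$ contain the claims rejected by at most $\varepsilon^2C$ members of $G'$. If $J$ contains a plan of price at most $C$, list the output $X$ of Proposition 5 for $U\setminus G'$ and $J$, with $\kappa=1$ and $\delta=\varepsilon/98$.

To see that one choice succeeds, start from $G$. While some claim of $\Pi^*$ is rejected by more than $\varepsilon^2C$ remaining voters, select it and remove those voters. Only members of $G\setminus S$ are removed, so at most $48/\varepsilon^2$ claims are selected. For this choice, $\Pi^*\subseteq J$ and $\sigma=|S\setminus G'|=|S\setminus G|\le48C$.

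The set $X$ includes a plan $\Pi\subseteq J$, and $\sum_{i\in G'}rej_i(\Pi)\le\varepsilon^2C$. So at most $\varepsilon C/2$ members of $G'$ are unserved. By (4),
$$|Serv(X)|-c(X)\ge|G'|-\frac{\varepsilon C}2+\sigma-C-\frac{\varepsilon}{98}\cdot49C\ge|S|-(1+\varepsilon)C.\qquad∎$$

#### Completing the proof of Theorem 1

The list used by AGC contains $\varnothing$. For every guess, it also contains $\bigcup F$ and the sets $\bigcup X$ from Proposition 6. It is computable in polynomial time.

Let $S$ be $(\alpha,T)$-cohesive with $\alpha(T)>0$. Consider the first iteration that deactivates a member of $S$. At its start, $S\subseteq U$. Propositions 1(b) and 2 provide a guess with $\beta\ge(1-3\varepsilon)\alpha(T)$.

In case (i), the set $\bigcup F$ has score at least $\beta$, by (1). In case (ii), Proposition 6 gives a set $X$ with
$$cost\Big(\bigcup X\Big)\le c(X)+cost\Big(\bigcup F\Big)<c(X)+|S|-(1+\varepsilon)C\le|Serv(X)|.$$
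So $Serv(X)$ is nonempty and can afford $\bigcup X$, whose score is therefore at least $(1-2\varepsilon)\beta$.

In both cases, the set funded in this iteration has score at least $(1-5\varepsilon)\alpha(T)\ge\rho\,\alpha(T)$. The deactivated member of $S$ receives at least this utility from it, and hence from the final outcome. ∎

## 5 Hardness Analysis

### 5.1 Substitutes

Example 1 leaves open whether another efficient rule satisfies EJRI-1. We now rule this out.

**Theorem 2.** Fix integers $K,d\ge1$. Unless P = NP, no polynomial-time algorithm always returns a set $W$ with $cost(W)\le KL$ such that every $(\alpha,T)$-cohesive group has a member with $u_i(W)\ge\alpha(T)-d$. This holds even with unit costs, $f_{iZ}(k)=\min\{k,1\}$ throughout, and interaction sets whose size depends only on $K$.

In these instances, a project or an interaction set adds at most 1 to any utility. Hence EJRI-1 is NP-hard to achieve, as is the relaxation up to one interaction set that [2] states for its second rule, PIES. Since $\alpha(T)\le m$, so is $(1-1/m)$-EJRI. Unless P = NP, the running time in Theorem 1 therefore cannot also be polynomial in $1/(1-\rho)$.

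*Proof.* We reduce from Label Cover, with a decoding in the style of Lund and Yannakakis [15]. An instance has a biregular bipartite graph with sides $A$ and $A'$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{xy}:\Sigma\to\Sigma'$ for each edge $xy$. A labeling satisfies $xy$ if $\pi_{xy}$ sends the label of $x$ to that of $y$. For every $\tau>0$ there are alphabet sizes for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\tau$ fraction of the edges [16, 17, 18].

Put $M=512K$, choose $r$ with $(1-2^{-M})^r\le1/32$, and let $\tau=1/(32rM^2)$. Write $\ell=|A|$.

Create $4d$ *layers*, each with an interaction set $\{x\}\times\Sigma$ for every $x\in A$. There is a voter $(y,B)$ for every $y\in A'$ and $B\subseteq\Sigma'$. In every layer she approves $(x,a)$, unless $xy$ is an edge and $\pi_{xy}(a)\notin B$. The budget is $L=16d\ell$.

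A voter is *complete* in a layer if she approves a funded project in each of its $\ell$ sets. A layer is *decisive* if it has at most $8K\ell$ funded projects and more than $n/8$ complete voters. This is easy to check. We show that the existence of a decisive layer in the algorithm's output distinguishes the two cases.

Suppose a labeling satisfies all edges. The $n/2$ voters $(y,B)$ with the label of $y$ in $B$ approve all $4d\ell$ projects given by the labeling. By Proposition 1(a), any group of at least $n/4$ of them is cohesive with entitlement $4d\ell$. So more than $n/4$ voters have utility at least $4d\ell-d$, and each of them is incomplete in at most $d$ layers. In fewer than $2d$ layers are more than half of them incomplete. Also, fewer than $2d$ layers have more than $8K\ell$ funded projects. Some layer is therefore decisive.

Conversely, take a decisive layer, and let $W_x\ne\varnothing$ be the labels funded at $x$. Call $x$ *short* if $|W_x|\le M$. At most a $1/64$ fraction of $A$ is not short. Consider two kinds of vertices $y\in A'$.

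- At least half of the neighbors of $y$ are not short. By biregularity, this holds for at most a $1/32$ fraction of $A'$.
- There are $r$ short neighbors whose sets $\pi_{xy}(W_x)$ are pairwise disjoint. A complete voter $(y,B)$ must have $B$ meeting all these sets, which holds for at most a $1/32$ fraction of the sets $B$.

More than $n/8$ voters are complete, so at least a $1/16$ fraction of $A'$ is of neither kind. For such a $y$, take a maximal disjoint family among the sets $\pi_{xy}(W_x)$ of its short neighbors. Its union has at most $rM$ labels and meets all these sets. Some label thus lies in at least a $1/(rM)$ fraction of them, and we assign it to $y$.

Label each $x$ uniformly from $W_x$. The expected fraction of satisfied edges is at least $\frac1{16}\cdot\frac12\cdot\frac1{rM}\cdot\frac1M=\tau$. So the instance is not of the second type. ∎

### 5.2 Large Complementary Sets and Personal Partitions

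Theorem 1 needs small non-substitute sets and a shared partition. The following propositions, proved in the Appendix, show that neither assumption can simply be removed.

**Proposition 7.** Fix $\rho\in(0,1]$. Unless P = NP, no polynomial-time rule satisfies $\rho$-EJRI for arbitrary interactions, even when there is only one non-substitute set.

**Proposition 8.** Suppose each voter has her own partition. There is a constant $\rho<1$ such that, unless P = NP, no polynomial-time rule gives some member of every $(\alpha,T)$-cohesive group utility at least $\rho\,\alpha(T)-1$. This holds even with unit costs and substitute sets of size at most two.

## 6 Conclusion and Future Work

Substitutes make EJR up to one project NP-hard to achieve, although it is easy with additive utilities. With a shared partition, any fixed fraction $\rho<1$ of the full entitlement can nevertheless be guaranteed in deterministic polynomial time. This remains true when sets of logarithmic size contain arbitrary monotone interactions.

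The exponent of our running time grows quickly as $\rho$ approaches one, so finding a practical rule remains open. Two further questions are the best factor for personal partitions, and whether large complementary sets admit good approximations when some overspending is allowed.

## Appendix: Omitted Proofs

*Proof of Proposition 7.* We reduce from finding a clique of size $y\ge3$. Let $k=\binom y2$. The voters are the vertices, padded with isolated vertices until $s=n-y>ky$. The budget is $n$.

The edges are projects of cost $s/k$ and form one interaction set, with $f(j)=1$ for $j\ge k$ and $f(j)=0$ otherwise. Each vertex approves the edges not incident to it. As in the reductions of [4], each voter also has a private project. It forms a singleton set, costs 1, and gives utility $\rho/2$ to her alone.

Each voter is cohesive for her private project, so a $\rho$-EJRI outcome gives everyone positive utility. If a clique exists, the $s$ voters outside it are cohesive for its edges, with entitlement 1. Someone then has utility at least $\rho$, so at least $k$ edges are funded.

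Since $k+1$ edges cost more than $n$, exactly $k$ are funded, together with at most $y$ private projects. Every endpoint of a funded edge needs her private project. The $k$ funded edges thus span at most $y$ vertices and form a clique. ∎

*Proof of Proposition 8.* There is a constant $g>0$ for which the following is NP-hard [19]: given a graph of maximum degree three and an integer $k$, distinguish independence number at least $k$ from at most $(1-g)k$. We may assume at most $4k$ vertices, since otherwise the first case holds. Greedily partition the edges into five matchings.

Let $\xi=1/\lceil20/g\rceil$, $\rho=1-\xi$ and $R=33/\xi^3$. The projects are the vertices of $R$ disjoint copies of the graph. They have unit cost, and $L=(1+\xi)Rk$. There is one voter for each of the $5^R$ ways to choose a matching in every copy. She approves everything. Her interaction sets are her matched pairs and the remaining singletons, with $f(j)=\min\{j,1\}$.

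In the first case, let $T$ be an independent set of size $Rk$. Every group of at least $n/(1+\xi)$ voters is $(\alpha,T)$-cohesive, where $\alpha(B)$ counts the projects of $B\cap T$ that no member pairs with a project of $B$. Here $\alpha(T)=Rk$. So the rule must give more than a $\xi/2$ fraction of the voters utility at least $\rho Rk-1\ge(1-2\xi)Rk$.

In the second case, any outcome $W$ spans $e(W)\ge|W|-(1-g)Rk$ edges. A uniformly random voter has expected utility
$$|W|-\frac{e(W)}5\le\frac{4(1+\xi)+1-g}5Rk\le(1-3\xi)Rk.$$
Her utility is a sum of $R$ independent terms in $[0,4k]$. By Chebyshev's inequality, at most a $16/(\xi^2R)<\xi/2$ fraction of the voters reach $(1-2\xi)Rk$. Counting these voters distinguishes the two cases. ∎
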